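\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sg}{\Sigma}
\newcommand{\what}{\widehat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Sharply Optimal Bayesian Two-sample Covariance Test\\ under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, You and Lin showed that a maximum pairwise Bayes factor tests the equality of two high-dimensional covariance matrices at the optimal rate. We find the exact constant for their testable region and give a closed-form Bayesian test that attains it. With two samples of size $n/2$, the boundary for their squared maximum standardized difference is $8\log p/n$. Beyond normality, we assume only that $\log p$ diverges and is small relative to both sample sizes. The boundary does not depend on the correlation $\rho$ of the pair that carries the signal, although the noise variance at that pair is proportional to $1+\rho^2$. The usual standardized maximum-type test can therefore need up to twice the optimal squared signal. The main tool is a new maximal inequality: for every correlation matrix, the largest entrywise error of a normal sample covariance matrix is at most $(2+o(1))\sqrt{\log p/n}$ with high probability, where a union bound gives the constant $2\sqrt2$. Its proof uses ultrametricity from spin glass theory.
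\end{abstract}

Key words: Bayes factor consistency; detection boundary; high-dimensional covariance matrix; maximal inequality; ultrametricity.

\section{Introduction}\label{sec:intro}

Let two independent samples be drawn from centered normal populations,
\begin{equation}\label{model}
X_1,\ldots,X_{n_1}\overset{i.i.d.}{\sim}N_p(0,\sg_1),\qquad
Y_1,\ldots,Y_{n_2}\overset{i.i.d.}{\sim}N_p(0,\sg_2),
\end{equation}
where $\sg_k=(\sigma_{k,ij})$ is positive definite and $p$ may be far larger than $n=n_1+n_2$. We want to test $H_0:\sg_1=\sg_2$ against $H_1:\sg_1\ne\sg_2$. Tests based on the Frobenius norm \citep{schott,lichen} are designed for many small differences, and maximum-type tests for a few large ones. This paper determines how large the largest entry of $\sg_1-\sg_2$ must be for consistent testing when nothing is known about the correlations.

On the frequentist side, \citet{clx} divided each difference of sample covariances by its estimated standard deviation, took the maximum, and proved that the resulting test is rate-optimal. \citet{chang} calibrated this statistic by simulation and removed the structural conditions on the covariances. \citet{cgq} thresholded the same standardized differences at many levels and found the detection boundary of their procedure under a mixing condition.

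On the Bayesian side, \citet{lyl} adapted the maximum pairwise Bayes factor (mxPBF) of \citet{lld} to two samples. Their Theorem 3.1 and the accompanying lemma show that, if $n_1/n\to1/2$ and $\log(n\vee p)=o(n)$, the mxPBF is consistent against alternatives with
\begin{equation}\label{lylclass}
\max_{1\le i\le j\le p}\frac{(\sigma_{1,ij}-\sigma_{2,ij})^2}{\sigma_{1,ii}\sigma_{1,jj}+\sigma_{2,ii}\sigma_{2,jj}}\ \ge\ C_\star\frac{\log(n\vee p)}{n}.
\end{equation}
Here $C_\star$ is a large unspecified constant, the correlations must stay away from $\pm1$, and the variances are restricted. Their Theorem 3.2 is a lower bound with small unspecified constants, valid when $p\ge n^c$.

Closing the gap between the constants takes more than sharper tail bounds for each entry. For two variables with unit variances and correlation $\rho$, the variance of the sample covariance is proportional to $1+\rho^2$. A union bound over the entries thus leads to $C_\star=8(1+\rho^2)$, which can be close to $16$, while perturbations of the identity matrix give the lower bound $8$. The largest entry of a sample covariance or correlation matrix is well understood under independence and weak dependence \citep{jiang,xiaowu}, and for particular models such as equicorrelation and autoregression \citep{fanjiang,jiangpham,heiny}. Gaussian approximations are available without covariance restrictions \citep{cckk}, but they leave the size of the Gaussian maximum to be determined. To our knowledge, its worst-case constant over all correlation matrices was not known.

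The contributions of this paper are as follows. First, we construct an mxPBF that is consistent for every $C_\star>8$, with $\log p$ in place of $\log(n\vee p)$ (Theorem \ref{thm:main}). It needs no condition on variances or correlations, and the theorem covers arbitrarily unbalanced samples. Second, we prove a matching lower bound at each value of the correlation of the signal pair (Theorem \ref{thm:lower}). Third, we show that independence is asymptotically least favorable for the largest entrywise error of a sample covariance matrix (Theorem \ref{thm:max}). This last result removes the factor $1+\rho^2$ and is the main new ingredient.

Section \ref{sec:cov} presents the test and its optimality, and Section \ref{sec:max} the maximal inequality. Section \ref{sec:disc} discusses what remains open. All proofs are in the supplementary material.

\section{Two-sample covariance test}\label{sec:cov}

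\subsection{Notation}

We write $m=n_1n_2/n$, so that $(n_1\wedge n_2)/2\le m\le n_1\wedge n_2$. The sample covariance matrices are $\what\sg_1=n_1^{-1}\sum_lX_lX_l^T$ and $\what\sg_2=n_2^{-1}\sum_lY_lY_l^T$, with entries $\what\sigma_{k,ij}$. The correlations of the pooled matrix $\what\sg=(n_1\what\sg_1+n_2\what\sg_2)/n$ are $\what\rho_{ij}$. For a matrix $A$, the Frobenius norm is $\|A\|_F$, the largest absolute entry is $\|A\|_{\max}$, and $A^{ij}$ is the principal $2\times2$ block indexed by $i$ and $j$. We write $IW_2(\nu,\Psi)$ for the bivariate inverse-Wishart distribution and $\Gamma_2(x)=\sqrt\pi\,\Gamma(x)\Gamma(x-1/2)$.

The difference between the populations at an entry $i\le j$, and on a block $i<j$, is measured by
\begin{align*}
\Delta_{ij}&=\frac{\sqrt{2m}\,(\sigma_{1,ij}-\sigma_{2,ij})}{(\sigma_{1,ii}\sigma_{1,jj}+\sigma_{2,ii}\sigma_{2,jj})^{1/2}},\\
\Lambda_{ij}&=n\log\det\Big(\frac{n_1\sg_1^{ij}+n_2\sg_2^{ij}}{n}\Big)-n_1\log\det\sg_1^{ij}-n_2\log\det\sg_2^{ij}.
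\end{align*}
The left side of \eqref{lylclass} is $\max\Delta_{ij}^2/(2m)$. Replacing $\sg_k$ by $\what\sg_k$ defines $\what\Delta_{ij}$ and $\what\Lambda_{ij}$. The latter is twice the log-likelihood ratio for testing $\sg_1^{ij}=\sg_2^{ij}$.

\subsection{Maximum pairwise Bayes factor with correlation-dependent priors}

We use two pairwise Bayes factors (PBFs). As in \citet{lyl}, the priors are centered at estimates. Fix a constant $\alpha>0$.

The first PBF concerns one entry and is based on a test statistic, in the manner of \citet{johnson}. Take the working model $\what\Delta_{ij}\sim N(\Delta_{ij},v_{ij})$ with $v_{ij}=1+\what\rho_{ij}^{\,2}$. Under the null $\Delta_{ij}=0$, and under the alternative we use the prior
\begin{equation}\label{gamma}
\Delta_{ij}\sim N\Big(\what\Delta_{ij},\frac{v_{ij}}{\gamma_{ij}}\Big),\qquad \gamma_{ij}=p^{-\alpha/(1+\what\rho_{ij}^{\,2})}.
\end{equation}
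This gives
\begin{equation}\label{entryPBF}
\log B^{\rm e}_{ij}=\frac12\log\frac{\gamma_{ij}}{1+\gamma_{ij}}+\frac{\what\Delta_{ij}^2}{2v_{ij}}
=\frac{\what\Delta_{ij}^2-\alpha\log p}{2v_{ij}}-\frac12\log(1+\gamma_{ij}).
\end{equation}
The new feature is the exponent in \eqref{gamma}. For $\alpha$ near $4$, a pair with correlation $\rho$ is penalized as if there were only $p^{2/(1+\rho^2)}$ pairs, even when all pairs have that correlation.

The second PBF compares whole blocks with the exact bivariate likelihood. Under the null the common block has the prior $IW_2(n,n\what\sg^{ij})$. Under the alternative the two blocks have independent priors $IW_2(n_k,n_k\what\sg_k^{ij})$. This is the posterior Bayes factor of \citet{aitkin}. After multiplication by the prior odds $p^{-\alpha/2}$, it is given by
\begin{equation}\label{blockPBF}
\log B^{\rm b}_{ij}=\frac{\what\Lambda_{ij}-\alpha\log p}{2}+\log\frac{g(n_1)g(n_2)}{g(n)},\qquad
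g(r)=\frac{\Gamma_2(r)}{\Gamma_2(r/2)}\Big(\frac{e}{2r}\Big)^r.
\end{equation}
Stirling's formula gives $g(r)\to2^{-3/2}$. The proposed mxPBF is
\[
B_{\max}=\max_{i\le j}B^{\rm e}_{ij}\ \vee\ \max_{i<j}B^{\rm b}_{ij},
\]
and the test supports $H_1$ when $B_{\max}$ exceeds a fixed positive threshold. It is invariant to rescaling the variables and takes $O(np^2)$ operations. All results below hold under model \eqref{model}; the working model serves only to define \eqref{entryPBF}.

\subsection{Bayes factor consistency}

We need one condition.
\begin{itemize}
\item[(A)] $p\to\infty$ and $\log p=o(n_1\wedge n_2)$.
\end{itemize}
For $C>0$, define the class of alternatives
\[
\mathcal H(C)=\Big\{(\sg_1,\sg_2):\ \max_{i\le j}\Delta_{ij}^2\ \vee\ \max_{i<j}\Lambda_{ij}\ \ge\ C\log p\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume model \eqref{model} and condition (A).
\begin{itemize}
\item[(i)] If $\alpha>4$ and $0<c<(\alpha-4)/4$, then $\bbP(B_{\max}\le p^{-c})\to1$ uniformly over all positive definite $\sg_1=\sg_2$.
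\item[(ii)] If $C>\alpha$ and $0<c'<(C-\alpha)/4$, then $\bbP(B_{\max}\ge p^{c'})\to1$ uniformly over $(\sg_1,\sg_2)\in\mathcal H(C)$.
\end{itemize}
In particular, for every $C>4$, the mxPBF with $4<\alpha<C$ is consistent under both $H_0$ and $\mathcal H(C)$.
\end{theorem}

The theorem remains true if $p$ is replaced by any $\bar p\ge p$ in (A), in the priors, in $\mathcal H(C)$ and in the conclusions. With $\bar p=n\vee p$ it covers every case treated by Theorem 3.1 of \citet{lyl}. That theorem needs asymptotically equal sample sizes, a lower bound on conditional variances under the null, and $\alpha>12$. Lemma \ref{lem:contain} shows that all of its alternatives satisfy $\max\Lambda_{ij}\ge26\log(n\vee p)$, whereas Theorem \ref{thm:main} allows any constant above $4$.

The next theorem shows that $4$ cannot be lowered, for either measure and at any correlation.

\begin{theorem}\label{thm:lower}
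Assume condition (A). Fix $\rho\in(-1,1)$ and $0<C<4$, and let $D_{ij}$ stand for either $\Delta_{ij}^2$ or $\Lambda_{ij}$. For all large $p$, there are a correlation matrix $\sg_0$ with off-diagonal entries in $\{0,\rho,-\rho\}$ and a finite set $\mathcal F$ of alternatives with the following properties.
\begin{itemize}
\item[(i)] Uniformly over $(\sg_1,\sg_2)\in\mathcal F$, we have $\|\sg_k-\sg_0\|_{\max}\to0$ for $k=1,2$.
\item[(ii)] Each member of $\mathcal F$ has a pair $i<j$ with $\sigma_{0,ij}=\rho$ and $D_{ij}\ge C\log p$.
\item[(iii)] Uniformly over all tests $\phi$,
\[
\bbE_{\sg_0,\sg_0}\phi+\max_{(\sg_1,\sg_2)\in\mathcal F}\bbE_{\sg_1,\sg_2}(1-\phi)\ \ge\ 1-o(1).
\]
\end{itemize}
\end{theorem}

Together, the two theorems show that the exact detection boundary for the left side of \eqref{lylclass} is
\[
2\Big(\frac1{n_1}+\frac1{n_2}\Big)\log p.
\]
When $n_1/n\to1/2$ and $p\ge n$, the class \eqref{lylclass} is therefore testable if $C_\star>8$ and not testable if $C_\star<8$.

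The exponent in \eqref{gamma} is also sharp at each correlation. Suppose that $\gamma_{ij}=p^{-a(\what\rho_{ij})}$ for a positive continuous function with $a(\rho)<4/(1+\rho^2)$ at some $\rho\in(-1,1)$. Apply Theorem \ref{thm:lower} with $D_{ij}=\Delta_{ij}^2$ and $(1+\rho^2)a(\rho)<C<4$. The entry PBF diverges on $\mathcal F$ by \eqref{entrypower} below, so the test cannot be consistent under $\sg_0$.

The gain over standardized maximum-type tests holds for their actual power. For each $\rho\ne0$ and $4<C<4(1+\rho^2)$, Lemma \ref{lem:clx} gives alternatives with $\Delta_{12}^2\sim C\log p$ at which a test of the form proposed by \citet{clx} has asymptotic power no larger than its size. The mxPBF with $4<\alpha<C$ detects these alternatives with probability tending to one. They also have $\Lambda_{12}<4\log p$, so the entry condition in $\mathcal H(C)$ does not follow from the block condition.

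\section{Largest entrywise error of a sample covariance matrix}\label{sec:max}

Part (i) of Theorem \ref{thm:main} rests on the following inequality.

\begin{theorem}\label{thm:max}
Let $W_1,\ldots,W_n\overset{i.i.d.}{\sim}N_p(0,R)$, where $R=(\rho_{ij})$ is a correlation matrix. Let $c_1,\ldots,c_n$ be real numbers with $\sum_lc_l^2=1$ and $\max_lc_l^2\log p\to0$ as $p\to\infty$, and put
\[
T_{ij}=\sum_{l=1}^nc_l(W_{li}W_{lj}-\rho_{ij}).
\]
Then, for every fixed $x>0$,
\[
\sup_R\ \bbP\Big(\max_{1\le i,j\le p}|T_{ij}|\ge x\sqrt{\log p}\Big)\ \le\ p^{\,1-x^2/4+o(1)}.
\]
\end{theorem}

Since $T_{ij}$ has variance $1+\rho_{ij}^2\le2$, a union bound over all entries gives only $p^{2-x^2/4+o(1)}$. The theorem says that all $p^2$ entries together obey the union bound for the $p$ diagonal entries. With $c_l=n^{-1/2}$ and $\log p=o(n)$, it yields
\[
\Big\|\frac1n\sum_{l=1}^nW_lW_l^T-R\Big\|_{\max}\le(2+o_p(1))\sqrt{\frac{\log p}{n}}
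\]
uniformly in $R$. The constant $2$ is attained at $R=I_p$; see \citet{jiang}.

The proof bounds the moment of order $1/2$ of $\sum_{i,j}\exp(x\sqrt{\log p}\,T_{ij})$. After a Gaussian replacement in the style of \citet{carmonahu}, this sum is the partition function of a vector spin glass with a non-convex covariance function. We follow the strategy that \citet{mourrat} used to bound such free energies: add a linear random field, examine a contact point with a test function, and use the synchronization of overlaps discovered by \citet{panmulti,panpotts}. See \citet{chi} for recent work on the limit free energy of non-convex models. What is specific to the present problem is the exponent $1/2$. At this exponent, the Cauchy--Schwarz inequality controls the linear field for every $R$, and stationarity in that field forces an overlap large enough to cancel the excess variance $\rho^2$.

\section{Discussion}\label{sec:disc}

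We have found the exact boundary for the covariance testing problem of \citet{lyl} and an mxPBF that attains it. We have not treated their mean test. There all standardized coordinates have the same variance, so the difficulty addressed here does not arise, and the sharp constant is the classical one for sparse normal means \citep{ingster}.

The results have three limitations. The proof of Theorem \ref{thm:max} uses compactness and gives no rate for the $o(1)$ term, so we make no claim about finite-sample calibration. The regime $\log p\asymp n$ is not covered. Finally, the boundary is exact for each of the measures $\Delta_{ij}$ and $\Lambda_{ij}$, but we do not describe the full set of pairs of $2\times2$ blocks that can be detected under arbitrary correlation.

\appendix
\section*{Supplementary Material}

\section{Proofs}

Throughout, $N=\log p$. Uniform statements are proved along an arbitrary sequence of parameters.

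\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:psi}
Let $\psi(x)=n\log\{(n_1e^x+n_2)/n\}-n_1x$, and let $\ell=(\ell_1,\ell_2)$ be the ordered logarithms of the eigenvalues of $(\sg_2^{ij})^{-1}\sg_1^{ij}$. Then $\Lambda_{ij}=\psi(\ell_1)+\psi(\ell_2)$, the function $\psi$ is convex, and
\[
\frac m2x^2e^{-|x|}\le\psi(x)\le\frac m2x^2e^{|x|}.
\]
\end{lemma}

\begin{proof}
The identity follows by diagonalizing the two blocks simultaneously. We have $\psi(0)=\psi'(0)=0$, and $\psi''(x)=me^x\{(n_1e^x+n_2)/n\}^{-2}$ lies between $me^{-|x|}$ and $me^{|x|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Consistency under $H_0$.} By scale invariance, we may assume that the common covariance is a correlation matrix. Fix $\epsilon>0$. Apply Theorem \ref{thm:max} to the pooled sample, with weight $\sqrt m/n_1$ on each $X_l$ and $-\sqrt m/n_2$ on each $Y_l$. These weights sum to zero, their squares sum to one, and each square is at most $1/m$. Hence
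\[
m\max_{i,j}(\what\sigma_{1,ij}-\what\sigma_{2,ij})^2\le(4+\epsilon/2)N
\]
with probability tending to one. Chi-squared tail bounds and (A) give $\max_{k,i}|\what\sigma_{k,ii}-1|=o_p(1)$. Therefore $\bbP\{\max\what\Delta_{ij}^2\le(4+\epsilon)N\}\to1$.

The null distribution of $\what\Lambda_{ij}$ does not depend on the covariance. For fixed $0<t<1$, the moment formula for the likelihood ratio criterion \citep[Section 10.4]{anderson} reads
\[
\bbE e^{t\what\Lambda_{ij}/2}=\frac{h(n_1)h(n_2)}{h(n)},\qquad h(r)=r^{tr}\,\frac{\Gamma_2((1-t)r/2)}{\Gamma_2(r/2)}.
\]
By Stirling's formula, $h(r)\sim(1-t)^{-3/2}\{(2e)^t(1-t)^{1-t}\}^r$, so this moment is bounded. Thus
\[
\bbP\Big\{\max_{i<j}\what\Lambda_{ij}>(4+\epsilon)N\Big\}=O\big(p^{2-t(2+\epsilon/2)}\big),
\]
which tends to zero for $t$ close to one. Take $\epsilon<\alpha-4$. Since $1\le v_{ij}\le2$, formulas \eqref{entryPBF} and \eqref{blockPBF} give $\log B_{\max}\le-(\alpha-4-\epsilon)N/4+O(1)$ with probability tending to one. This proves (i).

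\textbf{Consistency under $H_1$.} Suppose first that $\Delta_{ij}^2\ge CN$ for some $i\le j$. We have
\[
\operatorname{Var}(\what\sigma_{1,ij}-\what\sigma_{2,ij})=\sum_{k=1}^2\frac{\sigma_{k,ii}\sigma_{k,jj}+\sigma_{k,ij}^2}{n_k}\le\frac2m\sum_{k=1}^2\sigma_{k,ii}\sigma_{k,jj},
\]
and the four sample variances involved are ratio-consistent. Hence
\begin{equation}\label{entrypower}
\what\Delta_{ij}=\{\Delta_{ij}+O_p(1)\}\{1+o_p(1)\},
\end{equation}
and $\what\Delta_{ij}^2\ge(C-o_p(1))N$.

Suppose next that $\Lambda_{ij}\ge CN$ for some $i<j$. As $N/m\to0$, the upper bound in Lemma \ref{lem:psi} gives $\|\ell\|_2\ge(1-o(1))\sqrt{2CN/m}$. Let $\what\ell$ be the sample version of $\ell$. Because
\[
(\sg_k^{ij})^{-1/2}\,\what\sg_k^{ij}\,(\sg_k^{ij})^{-1/2}=I_2+O_p(m^{-1/2}),
\]
the Courant--Fischer formula gives $\what\ell-\ell=O_p(m^{-1/2})$. Hence $\|\what\ell\|_2\ge(1-o_p(1))\sqrt{2CN/m}$. The function $\psi(x_1)+\psi(x_2)$ increases along rays from the origin, so the lower bound in Lemma \ref{lem:psi} gives $\what\Lambda_{ij}\ge(C-o_p(1))N$.

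In both cases $\log B_{\max}\ge(C-\alpha-o_p(1))N/4$, which proves (ii). For the version with $\bar p\ge p$, take $N=\log\bar p$ and append independent variables before applying Theorem \ref{thm:max}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The least favorable family has the hierarchical form of the generalized random energy model of \citet{derrida}. We analyze it by a truncated second moment, as in \citet{ingster}.

\begin{proof}
\textbf{Construction.} Put $r=|\rho|$ and choose $\kappa\in(0,1)$ with $4\kappa^2>C$. For a constant $b\in[0,1)$ chosen below, let $K=\lceil p^b\rceil$ and $L=\lfloor p/(2K)\rfloor$. Each observation is built from latent variables $F_c$, $E_{ca}$ and $E'_{ca}$, where $c\le K$ and $a\le L$. Its coordinates are
\[
\sqrt r\,F_c+\sqrt{1-r}\,E_{ca}\qquad\text{and}\qquad\pm\big(\sqrt r\,F_c+\sqrt{1-r}\,E'_{ca}\big),
\]
where the sign is that of $\rho$ (plus if $\rho=0$), together with $p-2KL$ independent standard normal variables. Under the null, all latent variables are independent standard normal. This defines $\sg_0$.

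Let $M$ be a fixed symmetric matrix indexed by $\{0,1,2\}$, and set $t_1=\sqrt{mN}/n_1$ and $t_2=-\sqrt{mN}/n_2$. Then
\[
t_k\to0,\qquad t_1-t_2=\sqrt{N/m},\qquad n_1t_1^2+n_2t_2^2=N.
\]
The members of $\mathcal F$ are indexed by triples $\tau=(c,a,a')$. Under the alternative $\tau$, the vector $(F_c,E_{ca},E'_{ca'})$ has covariance $I_3+t_kM$ in population $k$, and the other latent variables remain independent standard normal. The map from latent to observed variables has linearly independent rows of unit length. So $\sg_1$ and $\sg_2$ are positive definite for large $p$, and (i) holds.

Let $(i,j)$ be the two coordinates that contain $E_{ca}$ and $E'_{ca'}$. Then $\sigma_{0,ij}=\rho$. Up to sign, their loadings on the three perturbed variables are $u=(\sqrt r,\sqrt{1-r},0)^T$ and $v=(\sqrt r,0,\sqrt{1-r})^T$. For $I\subset\{0,1,2\}$, let $M_I$ be the principal submatrix and $d_I=\|M_I\|_F^2/4$.

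If $D_{ij}=\Delta_{ij}^2$, take $b=r^2$ and $M=2\kappa\{uv^T+vu^T-\operatorname{diag}(r,0,0)\}$. Then $u^TMv=2\kappa$, so $\Delta_{ij}^2\sim4\kappa^2N$. Also
\[
d_{\{0\}}=\kappa^2r^2,\qquad d_{\{0,1\}}=d_{\{0,2\}}=\kappa^2(2r-r^2),\qquad d_{\{0,1,2\}}=\kappa^2(2-r^2).
\]
If $D_{ij}=\Lambda_{ij}$, take $b=0$ and $M=2\kappa(uu^T-vv^T)/\sqrt{1-r^2}$. Then
\[
d_{\{0\}}=0,\qquad d_{\{0,1\}}=d_{\{0,2\}}=\kappa^2,\qquad d_{\{0,1,2\}}=2\kappa^2.
\]
The range of this $M$ is the span of $u$ and $v$, so Lemma \ref{lem:psi} gives $\Lambda_{ij}\sim N\|M\|_F^2/2=4\kappa^2N$. Thus (ii) holds in both cases.

\textbf{Indistinguishability.} For $I=\{0\},\{0,1\},\{0,2\},\{0,1,2\}$, put $q_I=K,KL,KL,KL^2$, respectively. Then $\log q_I/N$ tends to $b,1,1,2-b$. In both cases there is thus an $\eta>0$ such that, for these four sets and all large $p$,
\begin{equation}\label{slack}
M_I=0\qquad\text{or}\qquad(d_I+2\eta)N\le\log q_I.
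\end{equation}
It suffices to prove (iii) for tests that observe all latent variables. Write $\bbE_0$ for the null expectation. Let $\mathcal L_\tau$ be the likelihood ratio of the alternative $\tau$ to the null, and $\mathcal L_{\tau,I}$ the marginal likelihood ratio of the variables of $\tau$ indexed by $I$. Under the alternative $\tau$, the variable $\log\mathcal L_{\tau,I}$ has mean
\[
\sum_{k=1}^2\frac{n_k}{2}\big\{t_k\tr M_I-\log\det(I_{|I|}+t_kM_I)\big\}=(d_I+o(1))N
\]
and variance $2d_IN$. Let $\widetilde{\mathcal L}_\tau$ be $\mathcal L_\tau$ times the indicator that $\mathcal L_{\tau,I}\le q_Ip^{-\eta}$ for each of the four sets with $M_I\ne0$. By \eqref{slack} and Chebyshev's inequality, $\bbE_0\widetilde{\mathcal L}_\tau\to1$.

Two triples $\tau$ and $\tau'$ share either no variable or exactly the variables indexed by one of the four sets $I$. For given $\tau$, the fraction of $\tau'$ that share exactly $I$ is at most $1/q_I$. Under the null and given the shared variables, $\mathcal L_\tau$ and $\mathcal L_{\tau'}$ are independent, each with mean $\mathcal L_{\tau,I}$. Hence $\bbE_0\widetilde{\mathcal L}_\tau\widetilde{\mathcal L}_{\tau'}\le1$ if nothing is shared or $M_I=0$. Otherwise
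\[
\bbE_0\widetilde{\mathcal L}_\tau\widetilde{\mathcal L}_{\tau'}\le\bbE_0\big[\mathcal L_{\tau,I}^2\,1\{\mathcal L_{\tau,I}\le q_Ip^{-\eta}\}\big]\le q_Ip^{-\eta}.
\]
Let $\mathcal L$ and $\widetilde{\mathcal L}$ be the averages over $\tau$. We have shown that $\bbE_0\widetilde{\mathcal L}\to1$ and $\bbE_0\widetilde{\mathcal L}^2\le1+4p^{-\eta}$. Since $\widetilde{\mathcal L}\le\mathcal L$ and $\bbE_0\mathcal L=1$, it follows that $\bbE_0|\mathcal L-1|\to0$. The sum of errors in (iii) is at least $1-\bbE_0|\mathcal L-1|/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}

A random array $(q^{ll'})_{l,l'\ge1}$ is \emph{exchangeable} if its law is unchanged when the same finite permutation is applied to both indices. A symmetric array with values in $\bbR^d$ satisfies the \emph{Ghirlanda--Guerra identities} \citep{gg} if, for every $r\ge2$, the conditional law of $q^{1,r+1}$ given $(q^{ll'})_{l<l'\le r}$ is
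\begin{equation}\label{GG}
\frac1r\operatorname{Law}(q^{12})+\frac1r\sum_{l=2}^r\delta_{q^{1l}}.
\end{equation}
We use the ultrametricity theorem of \citet{panultra}. The form below follows from it by the Dovbysh--Sudakov representation; see \citet[Chapters 1 and 2]{panbook}.

\begin{lemma}[Panchenko]\label{lem:ultra}
Suppose that a bounded, real, symmetric, positive semidefinite and exchangeable array satisfies \eqref{GG}. Then, almost surely, the minimum of $q^{12},q^{13},q^{23}$ is attained at least twice.
\end{lemma}

For a $2\times2$ matrix $Q$, define
\[
\xi(Q)=Q_{11}Q_{22}+Q_{12}Q_{21},\qquad
\Phi(Q)=\Big(Q_{11},\ Q_{22},\ \frac{Q_{11}+Q_{12}+Q_{21}+Q_{22}}4,\ \frac{\xi(Q)}2\Big).
\]
If $Q=(u,v)^T(u',v')$ for unit vectors $u,v,u',v'$, the coordinates of $\Phi(Q)$ are positive semidefinite kernels bounded by one. Their feature vectors are $u$, $v$, $(u+v)/2$ and $(u\otimes v+v\otimes u)/2$.

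The next lemma follows from the synchronization argument of \citet{panmulti,panpotts}. We include the proof of the case we need.

\begin{lemma}\label{lem:sync}
Let $(Q^{ll'})$ be an exchangeable array of $2\times2$ matrices which, as a block matrix, is symmetric and positive semidefinite with unit diagonal. Suppose that $\Phi^{ll'}=\Phi(Q^{ll'})$ satisfies \eqref{GG} and that $\bbP(Q^{12}\ne0)\le1/2$. Then $\bar Q=\bbE Q^{12}$ is symmetric, its diagonal entries lie in $[0,1/2]$, and
\[
\bbE\,\xi(Q^{12})\ge2\big(\bar Q_{11}\bar Q_{22}+\bar Q_{12}^2\big).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:ultra} applies to every sum of coordinates of $\Phi^{ll'}$.

We first show that the support of $\Phi^{12}$ is totally ordered coordinatewise. Suppose that it contains $x$ and $y$ with $x_a<y_a$ and $x_b>y_b$. By \eqref{GG} with $r=2$ and compactness, some point $(x,y,z)$ lies in the support of $(\Phi^{12},\Phi^{13},\Phi^{23})$. Lemma \ref{lem:ultra} for the coordinates $a$ and $b$ gives $z_a=x_a$ and $z_b=y_b$. Then $z_a+z_b$ is strictly less than both $x_a+x_b$ and $y_a+y_b$. This contradicts Lemma \ref{lem:ultra} for the sum of these two coordinates.

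We next show that $Q^{12}$ is almost surely symmetric. Fix $x$ in the support of $\Phi^{12}$ and $\delta>0$. Let $q^{ll'}$ and $q$ be the sums of the four coordinates of $\Phi^{ll'}$ and $x$. By the total order, $\|\Phi^{ll'}-x\|_1=|q^{ll'}-q|$ almost surely for $l\ne l'$. Let $\zeta$ be the law of $q^{12}$, and let $E_r$ be the event that $|q^{ll'}-q|\le\delta$ for all $l<l'\le r$. Then $\bbP(E_2)>0$. On $E_r$, Lemma \ref{lem:ultra} shows that $q^{1,r+1}\ge q-\delta$ implies $q^{l,r+1}\ge q-\delta$ for all $l\le r$. By \eqref{GG} and exchangeability,
\begin{align*}
\bbP(E_{r+1}\mid E_r)&\ge\bbP(q^{1,r+1}\ge q-\delta\mid E_r)-\sum_{l=1}^r\bbP(q^{l,r+1}>q+\delta\mid E_r)\\
&=\frac{r-1+\zeta([q-\delta,\infty))}{r}-\zeta((q+\delta,\infty))\ \ge\ \zeta([q-\delta,q+\delta])\ >\ 0.
\end{align*}
So every $E_r$ has positive probability. Letting $\delta\to0$ and using compactness, we obtain, for every $r$, unit vectors $u^l,v^l$ with $l\le r$ such that $\Phi((u^l,v^l)^T(u^{l'},v^{l'}))=x$ for all $l\ne l'$.

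The point $x$ determines $Q_{12}+Q_{21}$ and $Q_{12}Q_{21}$, and hence the unordered pair $\{Q_{12},Q_{21}\}=\{\beta,\beta'\}$. Suppose that $\beta\ne\beta'$. Drawing an arrow from $l$ to $l'$ when $u^l\cdot v^{l'}=\beta$ defines a tournament. For any $t$, a large enough tournament contains a transitive one on $2t+1$ vertices. After relabeling these, $u^l\cdot v^{l'}$ equals $\beta$ for $l<l'$ and $\beta'$ for $l>l'$. Put
\[
w=\frac1t\Big(\sum_{l=1}^tu^l-\sum_{l=t+2}^{2t+1}u^l\Big).
\]
Then $w\cdot v^{t+1}=\beta-\beta'$, while $\|w\|_2^2=2(1-x_1)/t$. This is impossible for large $t$. Hence $Q^{12}$ is almost surely symmetric.

Positive semidefiniteness and exchangeability give $r+r(r-1)\bar Q_{kk}\ge0$ for all $r$, so $\bar Q_{kk}\ge0$. Also $\bar Q_{kk}\le\pi_0\le1/2$, where $\pi_0=\bbP(Q^{12}\ne0)$. The last claim is trivial if $\pi_0=0$. Otherwise, condition on $Q^{12}\ne0$. By the total order, the two diagonal entries are comonotone, so their conditional covariance is nonnegative. Applying Jensen's inequality to the squared off-diagonal entry, we get $\bbE\xi(Q^{12})/\pi_0\ge(\bar Q_{11}\bar Q_{22}+\bar Q_{12}^2)/\pi_0^2$, and the claim follows.
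\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance $2$ on the diagonal and $1$ above it. For each fixed $s_0>0$, uniformly over unit vectors $u_1,\ldots,u_p\in\bbR^p$,
\[
\bbE\Big\{\sum_{i,j=1}^p\exp\big(s_0\sqrt N\,u_i^TGu_j\big)\Big\}^{1/2}\le p^{\,1+s_0^2/4+o(1)}.
\]
\end{lemma}

\begin{proof}
Suppose not. Then, for some $\delta>0$ and along a sequence $p\to\infty$, there are unit vectors for which the left side exceeds $p^{1+s_0^2/4+\delta}$. We pass to subsequences without changing notation.

\textbf{Step 1: fixing the correlation and adding a linear field.} Divide $[-1,1]$ into $\lceil N\rceil$ intervals of equal length, and classify the pairs $\omega=(i,j)$ by the interval containing $u_i^Tu_j$. The square root is subadditive, so restricting the sum to a suitable class $\Omega$ reduces the expectation by a factor of at most $\lceil N\rceil$. Put $U_\omega=(u_i,u_j)\in\bbR^{p\times2}$ and $Q(\omega,\omega')=U_\omega^TU_{\omega'}$. Along a subsequence, there is a $\rho\in[-1,1]$ such that
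\begin{equation}\label{self}
Q(\omega,\omega)\longrightarrow S=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\quad\text{uniformly in }\omega\in\Omega.
\end{equation}
Let $G'$ be an independent $p\times2$ matrix of independent standard normal variables. For a symmetric $2\times2$ matrix $A$, define $H(\omega)=u_i^TGu_j$ and $V_A(\omega)=\tr\{(G'A)^TU_\omega\}$. With $Q=Q(\omega,\omega')$, their covariances are
\[
\bbE H(\omega)H(\omega')=\xi(Q),\qquad\bbE V_{A'}(\omega)V_A(\omega')=\tr(A'QA).
\]
For $s\in\bbR$, set
\[
Z(s,A)=\sum_{\omega\in\Omega}\exp\big[\sqrt N\{sH(\omega)+V_A(\omega)\}\big],\qquad F_N(s,A)=\frac2N\log\bbE Z(s,A)^{1/2}.
\]
By H\"older's inequality, $F_N$ is convex. The variance of $sH(\omega)+V_A(\omega)$ is at most $2s^2+2\tr A^2$. Jensen's inequality and subadditivity of the square root therefore give
\begin{equation}\label{growth}
0\le F_N(s,A)\le4+\frac{s^2+\tr A^2}{2}.
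\end{equation}
Let $g_1$ and $g_2$ be the columns of $G'A$, and put $Z_k=\sum_{i=1}^p\exp(\sqrt N\,g_k^Tu_i)$. Then $Z(0,A)\le Z_1Z_2$. By the Cauchy--Schwarz inequality, $\bbE Z(0,A)^{1/2}\le(\bbE Z_1\,\bbE Z_2)^{1/2}=p\exp(N\tr A^2/4)$, that is,
\begin{equation}\label{initial}
F_N(0,A)\le2+\frac{\tr A^2}{2}.
\end{equation}
By convexity and \eqref{growth}, a subsequence of $F_N$ converges locally uniformly to a finite convex function $F$. It satisfies \eqref{growth} and \eqref{initial}, and by assumption $F(s_0,0)>2+s_0^2/2$.

\textbf{Step 2: a contact point.} For $0<\epsilon<1$ and positive definite $A$, let
\[
\varphi(s,A)=\frac{1+13\epsilon}{2}s^2+\frac12\tr A^2+\epsilon(\tr A^2-\log\det A).
\]
Choose first a small positive definite $A_0$ and then a small $\epsilon$, so that $(F-\varphi)(s_0,A_0)>2$. The term $\tr A^2-\log\det A$ is positive, and it diverges when an eigenvalue of $A$ tends to $0$ or $\infty$. By \eqref{growth}, $F-\varphi$ attains its maximum at a point $(s,A)$ with $A$ positive definite. By \eqref{initial}, $s\ne0$. We fix this point for the rest of the proof. Since $\varphi$ plus a constant touches $F$ from above at $(s,A)$, every subgradient of $F$ there equals
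\begin{equation}\label{contact}
\nabla\varphi(s,A)=\big((1+13\epsilon)s,\ (1+2\epsilon)A-\epsilon A^{-1}\big).
\end{equation}

\textbf{Step 3: a perturbed Gibbs measure.} Let $\kappa_1,\kappa_2,\ldots$ list the monomials of positive degree in the four coordinates of $\Phi$. By the Schur product theorem, each $\kappa_k(Q(\omega,\omega'))$ is a covariance kernel, bounded by one. Let $h_k$ be centered Gaussian fields on $\Omega$ with these covariances, independent of each other and of $(G,G')$. Put $L_k=2^{-k}N^{1/4}$. For $y_k\in[L_k,2L_k]$, add $\sum_ky_kh_k(\omega)$ to the exponent in $Z$, and call the resulting quantities $Z^y$ and $F_N^y$. The added field has variance at most $2\sqrt N$. With $\bbE_h$ denoting expectation over the $h_k$, Jensen's inequality gives
\[
Z^{1/2}\le\exp\big(\tfrac12\bbE_h\log Z^y\big)\le\bbE_h(Z^y)^{1/2}\le(\bbE_hZ^y)^{1/2}\le Z^{1/2}e^{\sqrt N/2}.
\]
Therefore, at all arguments,
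\begin{equation}\label{pert}
0\le F_N^y-F_N\le N^{-1/2}.
\end{equation}

Let $(w_a)_{a\ge1}$ be the points of a Poisson process on $(0,\infty)$ with intensity $\frac12w^{-3/2}dw$. Attach to each $a$ an independent copy of all the Gaussian fields, with partition function $Z_a^y$, and put $\mathcal Z=\sum_aw_aZ_a^y$. We use three standard facts \citep[Section 2.2]{panbook}:
\begin{itemize}
\item the point process $(w_aZ_a^y)$ has the same law as $(\{\bbE(Z^y)^{1/2}\}^2w_a)$;
\item $\bbE|\log\sum_aw_a|<\infty$;
\item $\bbE\{\sum_aw_a^2/(\sum_aw_a)^2\}=1/2$.
\end{itemize}
The first two show that, for all values of the parameters and for universal constants $c_0$ and $c_1$,
\begin{equation}\label{conc}
\bbE\log\mathcal Z=NF_N^y+c_0,\qquad\bbE|\log\mathcal Z-\bbE\log\mathcal Z|=c_1.
\end{equation}
Now $\mathcal Z$ is a sum over states $(a,\omega)$. Let $\langle\cdot\rangle$ denote the average over independent states $(a^l,\omega^l)$, $l\ge1$, each drawn with probability proportional to its term in this sum. Define
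\[
Q^{ll'}=1\{a^l=a^{l'}\}\,Q(\omega^l,\omega^{l'}).
\]
This block array is the Gram matrix of unit vectors $e_a\otimes u_i$, where the $e_a$ are orthonormal. The first and third facts give
\begin{equation}\label{half}
\bbE\langle1\{Q^{12}\ne0\}\rangle\le\bbE\langle1\{a^1=a^2\}\rangle=1/2.
\end{equation}
As functions of $(a,\omega)$, the fields $H$, $V_A$ and $h_k$ have the covariances given above with $Q^{ll'}$ in place of $Q$.

\textbf{Step 4: the Ghirlanda--Guerra identities.} This step is the usual perturbation argument \citep[Section 3.2]{panbook}. Write $\kappa_k^{ll'}=\kappa_k(Q^{ll'})$. For a bounded function $f$ of $(Q^{ll'})_{l,l'\le r}$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\bbE\langle f\,h_k(a^1,\omega^1)\rangle=y_k\,\bbE\Big\langle f\Big(\sum_{l=1}^r\kappa_k^{1l}-r\kappa_k^{1,r+1}\Big)\Big\rangle.
\end{equation}
Fix $k$ and take $N$ so large that $L_k\ge1$. Regard $\theta(t)=\log\mathcal Z$ as a function of $t=y_k$, and let $\bar\theta=\bbE\theta$. Then $\theta'=\langle h_k\rangle$ and $\theta''=\langle(h_k-\langle h_k\rangle)^2\rangle$. By \eqref{ibp}, $|\bar\theta'(t)|\le2|t|$. Hence the average of $\bbE\theta''$ over $[L_k,2L_k]$ is at most $6$. By convexity,
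\[
|\theta'(t)-\bar\theta'(t)|\le\bar\theta'(t+1)-\bar\theta'(t-1)+\sum_{z\in\{t-1,t,t+1\}}|\theta(z)-\bar\theta(z)|.
\]
By \eqref{conc}, the expectation of the right side has average at most $12+3c_1$ over $[L_k,2L_k]$. Thus, when the $y_k$ are independent and uniform on their intervals, the average of
\[
\delta_k(y)=L_k^{-1}\,\bbE\big\langle|h_k-\bbE\langle h_k\rangle|\big\rangle
\]
is $O(1/L_k)$, which tends to zero. The average of $\sum_k2^{-k}\{1\wedge\delta_k(y)\}$ then tends to zero as well. So we can choose a deterministic $y=y(N)$ with $\delta_k(y)\to0$ for every $k$.

Subtract from \eqref{ibp} the same identity for $r=1$ and $f=1$, multiplied by $\bbE\langle f\rangle$, and divide by $y_k$. The left side tends to zero. The terms with $\kappa_k^{11}$ cancel in the limit by \eqref{self}. We obtain
\[
r\,\bbE\langle f\kappa_k^{1,r+1}\rangle-\bbE\langle f\rangle\,\bbE\langle\kappa_k^{12}\rangle-\sum_{l=2}^r\bbE\langle f\kappa_k^{1l}\rangle\longrightarrow0.
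\]
Along a subsequence, the law of $(Q^{ll'})$ under $\bbE\langle\cdot\rangle$ converges weakly. In the limit, the last display holds with equality for every continuous $f$ and every monomial. Polynomials are dense in the continuous functions on $[-1,1]^4$, so the limit array $\Phi(Q^{ll'})$ satisfies \eqref{GG}. Since $\{Q\ne0\}$ is open, \eqref{half} gives $\bbP(Q^{12}\ne0)\le1/2$ in the limit. Hence Lemma \ref{lem:sync} applies to the limit array. Write $\bar Q=\bbE Q^{12}$ and $\bar\xi=\bbE\xi(Q^{12})$ for its moments.

\textbf{Step 5: the contradiction.} By \eqref{conc} and Gaussian integration by parts, the derivatives of $F_N^y$ at $(s,A)$, in $s$ and in a symmetric direction $A'$, are
\begin{align*}
N^{-1/2}\,\bbE\langle H\rangle&=s\,\bbE\langle\xi(Q^{11})-\xi(Q^{12})\rangle\longrightarrow s(1+\rho^2-\bar\xi),\\
N^{-1/2}\,\bbE\langle V_{A'}\rangle&=\bbE\langle\tr\{A'(Q^{11}-Q^{12})A\}\rangle\longrightarrow\tr\{A'(S-\bar Q)A\}.
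\end{align*}
The functions $F_N^y$ are convex and converge to $F$ by \eqref{pert}, so these limits form a subgradient of $F$ at $(s,A)$. Comparing with \eqref{contact} and using $s\ne0$, we find
\begin{equation}\label{stat}
\rho^2=\bar\xi+13\epsilon,\qquad\frac{(S-\bar Q)A+A(S-\bar Q)}{2}=(1+2\epsilon)A-\epsilon A^{-1}.
\end{equation}
As $A$ is positive definite, the map $B\mapsto BA+AB$ is injective. The second equation therefore gives $S-\bar Q=(1+2\epsilon)I_2-\epsilon A^{-2}$. So the matrix
\[
(1+2\epsilon)I_2-S+\bar Q=\begin{pmatrix}\bar Q_{11}+2\epsilon&\bar Q_{12}-\rho\\ \bar Q_{12}-\rho&\bar Q_{22}+2\epsilon\end{pmatrix}
\]
is positive definite. Using its determinant and then Lemma \ref{lem:sync}, we get
\begin{align*}
\rho^2\le2\bar Q_{12}^2+2(\rho-\bar Q_{12})^2&\le2\bar Q_{12}^2+2(\bar Q_{11}+2\epsilon)(\bar Q_{22}+2\epsilon)\\
&\le2(\bar Q_{12}^2+\bar Q_{11}\bar Q_{22})+4\epsilon+8\epsilon^2\ \le\ \bar\xi+12\epsilon.
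\end{align*}
This contradicts the first equation in \eqref{stat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Choose unit vectors $u_i\in\bbR^p$ with $u_i^Tu_j=\rho_{ij}$, and let $G_1,\ldots,G_n$ be independent copies of $G$, independent of the data. Define fields on pairs by $\eta_l(i,j)=W_{li}W_{lj}-\rho_{ij}$ and $\eta_l'(i,j)=u_i^TG_lu_j$. Both are centered, and both have covariance $\rho_{ii'}\rho_{jj'}+\rho_{ij'}\rho_{ji'}$ between $(i,j)$ and $(i',j')$. Put $\theta_l=x\sqrt Nc_l$, so that $\max_l|\theta_l|\to0$. In
\[
Z=\sum_{i,j}\exp(x\sqrt N\,T_{ij})=\sum_{i,j}\exp\Big\{\sum_{l=1}^n\theta_l\eta_l(i,j)\Big\},
\]
we replace $\eta_l$ by $\eta_l'$ for one $l$ at a time.

At step $l$, let $Z^-$ be the current sum with the $l$th field omitted, and let $\langle\cdot\rangle$ be the average over pairs with weights proportional to its terms. The sums before and after the step are $Z^-\langle e^{\theta_l\eta}\rangle$ with $\eta=\eta_l$ and $\eta=\eta_l'$. In both cases, $\eta$ is independent of $Z^-$ and of the weights, on which we now condition. The coordinates of $\eta$ are uniformly sub-exponential. By Taylor's formula and Minkowski's inequality,
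\[
J:=\langle e^{\theta_l\eta}\rangle-1=\theta_l\langle\eta\rangle+\frac{\theta_l^2}{2}\langle\eta^2\rangle+O(|\theta_l|^3)\quad\text{in }L^3,
\]
and $\langle\eta\rangle$ and $\langle\eta^2\rangle$ are bounded in $L^3$, all with universal constants. For $J\ge-1$ we have $|\sqrt{1+J}-1-J/2+J^2/8|\le|J|^3$. Hence the conditional expectation satisfies
\[
\bbE_\eta\langle e^{\theta_l\eta}\rangle^{1/2}=1+\frac{\theta_l^2}{4}\bbE_\eta\langle\eta^2\rangle-\frac{\theta_l^2}{8}\bbE_\eta\big[\langle\eta\rangle^2\big]+O(|\theta_l|^3).
\]
The quadratic terms depend only on the covariance of $\eta$, so they agree in the two cases. Each replacement thus changes $\bbE Z^{1/2}$ by a factor $1+O(|\theta_l|^3)$. Moreover, $\sum_l|\theta_l|^3\le x^2N\max_l|\theta_l|=o(N)$, and $\sum_lc_lG_l$ has the law of $G$. Lemma \ref{lem:gauss} now gives $\bbE Z^{1/2}\le p^{1+x^2/4+o(1)}$ uniformly in $R$.

If $\max T_{ij}\ge x\sqrt N$, then $Z^{1/2}\ge p^{x^2/2}$. By Markov's inequality, this event has probability at most $p^{1-x^2/4+o(1)}$. Replacing each $c_l$ by $-c_l$ gives the same bound for the lower tail.
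\end{proof}

\section{Auxiliary results}

For a fixed pair $i\ne j$, put $a_k=\sigma_{k,ij}/\sigma_{k,jj}$, $\tau_k=\sigma_{k,ii}-\sigma_{k,ij}^2/\sigma_{k,jj}$ and $\nu=\sum_{k=1}^2(n_k\sigma_{k,jj})^{-1}$. Let $\bar N=\log(n\vee p)$. With $\alpha>12$, as their Theorem 3.1 requires, conditions (A3) and (A3$^\star$) of \citet{lyl} imply, respectively, that some pair satisfies
\begin{equation}\label{A3}
\frac{\tau_1\vee\tau_2}{\tau_1\wedge\tau_2}\ge1+C_{\rm bm}\sqrt{\frac{\bar N}{n_1\vee n_2}}
\qquad\text{or}\qquad
(a_1-a_2)^2\ge(130-o(1))\,\nu(\sigma_{1,ii}+\sigma_{2,ii})\bar N,
\end{equation}
where $C_{\rm bm}$ is a constant with $C_{\rm bm}^2>104$.

\begin{lemma}\label{lem:contain}
Suppose that $n_1/n\to1/2$ and $\bar N=o(n)$. Then either inequality in \eqref{A3} implies $\Lambda_{ij}\ge26\bar N$ for all large $n$.
\end{lemma}

\begin{proof}
Let $\bar\tau$ be the analogue of $\tau_k$ for the pooled population block. Then
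\[
n\bar\tau=\min_a\sum_{k=1}^2n_k\{\tau_k+\sigma_{k,jj}(a-a_k)^2\}=n_1\tau_1+n_2\tau_2+\frac{(a_1-a_2)^2}{\nu}.
\]
Since $\det\sg_k^{ij}=\sigma_{k,jj}\tau_k$ and the logarithm is concave,
\[
\Lambda_{ij}\ge n\log\bar\tau-\sum_{k=1}^2n_k\log\tau_k=\psi\Big(\log\frac{\tau_1}{\tau_2}\Big)+n\log\Big\{1+\frac{(a_1-a_2)^2}{\nu(n_1\tau_1+n_2\tau_2)}\Big\}.
\]
Both terms are nonnegative. In the first case of \eqref{A3}, Lemma \ref{lem:psi} bounds the first term below by $(C_{\rm bm}^2/4-o(1))\bar N$. In the second case, $\tau_k\le\sigma_{k,ii}$ bounds the second term below by $(130-o(1))\bar N$.
\end{proof}

\begin{lemma}\label{lem:clx}
Assume (A), and fix $\rho\in(-1,1)$ and $0<C<4(1+\rho^2)$. Let $\sg_1$ equal $I_p$ except that $\sigma_{1,12}=\sigma_{1,21}=\rho$. Let $\sg_2-\sg_1$ vanish outside the leading $2\times2$ block, where it equals
\[
\frac{\sqrt{CN/m}}{1+\rho^2}\begin{pmatrix}2\rho&1+\rho^2\\1+\rho^2&2\rho\end{pmatrix}.
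\]
Then $\Delta_{12}^2\sim CN$ and $\Lambda_{12}\sim CN/(1+\rho^2)$.

Let $\what V_{ij}$ be estimators of $\operatorname{Var}(\what\sigma_{1,ij}-\what\sigma_{2,ij})$ that depend only on variables $i$ and $j$ and whose largest relative error under $(\sg_1,\sg_2)$ is $o_p(1)$. Let $\phi$ reject when $\max_{i\le j}(\what\sigma_{1,ij}-\what\sigma_{2,ij})^2/\what V_{ij}$ exceeds a deterministic threshold $(4+o(1))N$. Then $\bbE_{\sg_1,\sg_2}\phi\le\bbE_{I_p,I_p}\phi+o(1)$.
\end{lemma}

\begin{proof}
The first two claims follow from the definition of $\Delta_{12}$ and from Lemma \ref{lem:psi}. The standardized squared difference is $\{C/(1+\rho^2)+o_p(1)\}N$ at the entry $(1,2)$. It is $\{2\rho^2C/(1+\rho^2)^2+o_p(1)\}N$ at $(1,1)$ and $(2,2)$. Both constants are less than $4$. The $2(p-2)$ differences with $i\le2<j$ are centered, so Bernstein's inequality and a union bound show that their standardized squares are all at most $(2+o_p(1))N$. The remaining statistics have the same joint law as under $\sg_1=\sg_2=I_p$.
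\end{proof}

\end{document}
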